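# When do two belief nets give the same response?

Claude

*Autonomous unpublished manuscript*

**Abstract.** Under a common BDe prior, equivalent network structures give a query the same posterior distribution. Many inequivalent structures do so as well. This paper determines all such pairs, for variables with finite domains. Two structures give a query the same posterior for every complete sample if and only if they are connected by reversals of covered arcs and changes to the parents of non-requisite variables. The condition can be tested in polynomial time by comparing canonical signatures. When it fails, no priors with full support make even the posterior means agree on all complete samples. For BDe priors, the characterization is extended to interventional queries and to samples in which specified variables may be ignorably missing.

**Keywords:** Bayesian network, BDe prior, covered arc, imset, missing data, query equivalence.

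## 1 Introduction

A belief net is often built to answer a few questions, and disputes about its structure may have no bearing on the answers. Suppose $A$ records a fault in a machine, $B$ and $C$ are alarms, and $L$ is the load. All four variables appear in the training sample, but the load will be unknown when we evaluate the query $P\{A=a\mid B=b,C=c\}$. Three engineers agree on the arcs $L\to A$, $A\to B$ and $A\to C$. The first adds $L\to B$, the second adds $L\to C$, and the third adds both. Their models make different independence assertions, and every table of parameters enters each engineer's calculation. Yet with a common BDe prior, the first two obtain the same posterior distribution for the query from every complete sample. The third generally obtains a different one.

Hooper (2008, Theorem 1), building on Heckerman, Geiger and Chickering (1995), showed that a query has the same distribution under *equivalent* structures, meaning those with the same independence model. The example shows that equivalence is not necessary. We give a necessary and sufficient condition for any two structures and any query. For complete data, two familiar operations account for every case of agreement: reversing a covered arc, and changing the parents of a variable whose table is not needed. The difficulty lies in showing that nothing else can occur. A query is a ratio of sums over unspecified variables, so cancellations must be excluded both within the sums and between them.

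Earlier work covers particular queries or particular pairs of structures. Verma and Pearl (1990) and Chickering (1995) characterize equivalence, which corresponds to a query specifying every variable. Acid, de Campos and Castellano (2005) introduce classification equivalence, where one variable is predicted from all the others. Estimate collapsibility compares a network with an induced subnetwork (Kim and Kim, 2006; Xie and Geng, 2009; Deng, Sun, Li and Liu, 2026). Guo, Perković and Rotnitzky (2023) reduce a causal graph while preserving an asymptotic variance bound. Freni, Henckel and Weichwald (2026) ask whether a formula is correct on a given causal model. We know of no previous characterization of exact agreement between two arbitrary structures.

Section 2 fixes notation. Section 3 gives the characterization for complete data. Section 4 treats interventions, missing values and random samples. The main algebraic argument is in the Appendix.

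## 2 Notation and assumptions

Let $\mathcal V$ be a set of $n$ variables, each with a finite domain of at least two values. Let $\mathcal A$ and $\mathcal B$ be directed acyclic graph (DAG) structures on $\mathcal V$. A variable $v$ has parents $\mathrm{pa}(v)$ and family $\mathrm{fa}(v)=\mathrm{pa}(v)\cup\{v\}$. A root has no parents and a sink has no children. Each variable counts among its own ancestors. The moral graph joins any two variables that share a family.

A cell $x$ assigns a value to every variable, and $x_S$ is its restriction to $S\subseteq\mathcal V$. The conditional probability tables (CPtables) form a parameter $\Theta$ with positive entries, which determines a joint distribution $P_\Theta$. Fix disjoint sets $H\ne\emptyset$ and $E$ of hypothesis and evidence variables, and a query

$$q_{h|e}=P_\Theta(H=h\mid E=e).$$

**BDe distributions.** Give each cell a weight $\alpha_x>0$, and let $\alpha(x_S)$ be the total weight of the cells agreeing with $x_S$. Under a BDe distribution, the CPtable rows are independent. The row of $v$ with parent values $f$ is Dirichlet with weights $\alpha(x_v,f)$. A *common* BDe prior uses the same $\alpha$ for both structures. Observing a complete case $x$ changes $\alpha$ to $\alpha+\delta_x$, where $\delta_x$ is a unit weight at $x$.

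**Plug-in estimates.** Let $[S]$ be the function on subsets of $\mathcal V$ that equals one at $S$ and zero elsewhere. Put

$$u_{\mathcal A}=\sum_{v\in\mathcal V}\big([\mathrm{fa}(v)]-[\mathrm{pa}(v)]\big).$$

Apart from sign and two fixed terms, this is the standard imset of Studený (2005). The mean of $P_\Theta(x)$ is

$$\hat p_{\mathcal A}(x)=\prod_v\frac{\alpha(x_{\mathrm{fa}(v)})}{\alpha(x_{\mathrm{pa}(v)})}=\prod_S\alpha(x_S)^{u_{\mathcal A}(S)}.\tag{1}$$

The plug-in estimate $\hat q_{\mathcal A}(\alpha)=\hat p_{\mathcal A}(h\mid e)$ is a rational function of $\alpha$, homogeneous of degree zero. When $\alpha$ is a table of counts, it is the maximum likelihood estimate of the query.

**Requisite variables.** Let $W$ be the set of ancestors of $H\cup E$. Let $U$ be the smallest set containing $H$ with the following property: if $v\in W$ and $\mathrm{fa}(v)$ meets $U$, then $\mathrm{fa}(v)\setminus E\subseteq U$. The set of *requisite* variables is

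$$R=\{v\in W:\mathrm{fa}(v)\cap U\neq\emptyset\};$$

see Geiger, Verma and Pearl (1990) and Shachter (1998). Thus $U\subseteq R$, and every requisite family lies in $U\cup E$. In the query, variables outside $W$ sum out, and the other non-requisite tables contribute a factor that cancels. Hence

$$q_{h|e}=\frac{N_h}{\sum_{h'}N_{h'}},\qquad N_h=\sum_{x_U:\,x_H=h}\ \prod_{v\in R}\theta_{x_v|x_{\mathrm{pa}(v)}},\quad\text{with }x_E=e.\tag{2}$$

Two background facts will be used. The first combines the moralization criterion of Lauritzen, Dawid, Larsen and Leimer (1990) with the completeness of d-separation (Meek, 1995).

**Lemma 1.** Let $S_1,S_2,T$ be disjoint sets in a DAG with binary variables. Suppose the moral graph of the subgraph induced by their ancestors has a path from $S_1$ to $S_2$ that avoids $T$. Then $S_1$ and $S_2$ are conditionally dependent given $T$ for some $\Theta$.

**Lemma 2.** Retain two values of each variable, including any value specified by $h$ or $e$. Fix the weights of the cells that use only retained values, and let all other weights tend to zero. Then $\hat p$, $\hat q$ and the distribution of $q_{h|e}$ converge to their counterparts in the binary network.

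*Proof.* In a row whose parent values are retained, the retained entries converge in distribution to the binary Dirichlet row, and the other entries tend to zero. If a cell uses discarded values, the first of them in a topological order contributes a factor tending to zero. Thus $P_\Theta$ converges in distribution to its binary counterpart, under which $E=e$ has positive probability. The claims follow. ∎

## 3 Query distributions under arbitrary DAG structures

We use two kinds of *moves* between DAGs.

* A *reversal* turns around a covered arc, that is, an arc $v\to w$ with $\mathrm{pa}(w)=\mathrm{fa}(v)$. The result is an equivalent DAG (Chickering, 1995), and $u$ is unchanged.
* A *rewiring* deletes an arc pointing into a non-requisite variable, or undoes such a deletion.

Four preliminary results lead to the main theorem.

**Lemma 3.** A rewiring leaves $U$ and $R$ unchanged. For fixed BDe weights, each move preserves the joint distribution of all queries with hypothesis variables $H$ and evidence variables $E$.

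*Proof.* Deleting an arc cannot enlarge $W$, $U$ or $R$. Each member of $U$ has a directed path to $H\cup E$. Stopped at its first visit to $H\cup E$, this path lies in $R$, so it survives a rewiring. Thus all members of $R$ remain in $W$ and keep their families. Only these families are used to generate $U$, so $U$ and $R$ are unchanged. Expression (2) is then the same function of identically distributed tables.

For a reversal we follow the proof of Hooper's Theorem 1. Given a value $f$ of $\mathrm{pa}(v)$, the joint conditional table of $(v,w)$ is Dirichlet with weights $\alpha(x_v,x_w,f)$ in either orientation. These tables are independent of one another and of the remaining rows. Hence the distribution of $P_\Theta$ is unchanged. ∎

**Lemma 4.** (a) If $w$ is the first child of $v$ in a topological order and $u(\mathrm{pa}(w))\ge0$, then $v\to w$ is covered. (b) If $u(S)\ge0$ for all $S\ni v$, then fewer than $n$ reversals make $v$ a sink. Its family is then the only set containing $v$ at which $u$ is nonzero.

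*Proof.* In (a), the term $-[\mathrm{pa}(w)]$ must be cancelled, so $\mathrm{pa}(w)=\mathrm{fa}(w')$ for some $w'$. This variable precedes $w$ and is either $v$ or a child of $v$. Hence $w'=v$. For (b), reverse the arc to the first child and repeat. Each reversal preserves $u$ and removes a child of $v$. A sink occurs in only one term of the sum defining $u$. ∎

Call a structure *pruned* if every non-requisite variable is a root. Variables outside $U\cup E$ are then isolated. A pruned structure is *reduced* if every member of $U\setminus H$ belongs to some set $S$ with $u(S)<0$.

Any structure can be reduced by moves. First prune it. If some $v\in U\setminus H$ lies in no set with negative coefficient, make it a sink by Lemma 4, prune again, and repeat. Each round removes $v$ from $U$. It adds nothing to $U$, because isolated variables stay isolated. The procedure therefore takes polynomial time and uses $O(n^2)$ moves. The variables eliminated in this way correspond to the removable vertices of collapsibility theory (Kim and Kim, 2006).

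The *signature* of a reduced structure is

$$\sigma(S)=\begin{cases}u(S)&\text{if } S\cap U\neq\emptyset,\\0&\text{otherwise.}\end{cases}$$

It has at most $2n$ nonzero entries, all at subsets of $U\cup E$. It determines $U$, since $\sum_{S\ni v}\sigma(S)=1$ for each $v\in U$.

**Lemma 5.** Two reduced structures with the same function $\hat q$ have the same signature.

The proof is given in the Appendix. Moves preserve $\hat q$, by (1) and (2). Lemma 5 therefore shows that all reductions of a structure have the same signature, which we call the signature of that structure.

The next proof removes one common sink at a time, as Kočka, Bouckaert and Studený (2001) do for ordinary equivalence.

**Lemma 6.** Let $E$ be any subset of $\mathcal V$, and suppose $u_{\mathcal A}(S)=u_{\mathcal B}(S)$ for all $S\not\subseteq E$. Then $\mathcal A$ and $\mathcal B$ are connected by $O(n^2)$ steps. Each step is a reversal, or inserts or deletes an arc into a variable whose family lies in $E$ both before and after the step.

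*Proof.* The permitted steps are invertible and preserve the hypothesis. We use induction on $n$. In both structures, first make every variable whose family lies in $E$ a root. Let $v$ be a sink of $\mathcal A$, with family $F$. Then

$$u_{\mathcal B}(S)=[F](S)\qquad\text{whenever }v\in S\not\subseteq E.\tag{3}$$

Working in $\mathcal B$, we arrange that $u_{\mathcal B}(S)\ge0$ for all $S\ni v$. By (3), this already holds unless $v$ has a child $w$ with $\mathrm{pa}(w)\subseteq E$. Suppose it has one. Such a child is not a root, so it lies outside $E$.

Sum the left side of (3) over the indicated sets. Each child of this kind contributes one, and every other child contributes zero. The variable $v$ contributes one if $\mathrm{fa}(v)\not\subseteq E$, and zero otherwise. The total is at most one. Hence $w$ is unique and $\mathrm{fa}(v)\subseteq E$, so $v$ is a root.

Let $w_1$ be the first child of $v$ in a topological order. If $\mathrm{pa}(w_1)\not\subseteq E$, then (3) and Lemma 4(a) give $\mathrm{pa}(w_1)=\mathrm{fa}(v)\subseteq E$, a contradiction. Thus $w_1=w$, and the other parents of $w$ are not descendants of $v$. Insert an arc from each of them into $v$. These steps are permitted and create no cycle. Now $\mathrm{fa}(v)=\mathrm{pa}(w)$, which cancels the offending negative term.

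Use Lemma 4(b) to make $v$ a sink of $\mathcal B$, with family $F'$. By (3), either $F'=F$ or both sets lie in $E$. In the latter case, permitted deletions make them equal.

Removing $v$ from both structures now preserves the hypothesis, with $E\setminus\{v\}$ in place of $E$. The steps supplied by induction remain permitted when the sink $v$ is restored. Each stage uses fewer than $n$ insertions and fewer than $n$ reversals. The total number of deletions is at most the number of original and inserted arcs. ∎

**Theorem 1.** For any two DAG structures on $\mathcal V$ and any query $q_{h|e}$, the following are equivalent.

(i) For every common BDe prior and every complete sample, the queries with hypothesis variables $H$ and evidence variables $E$ have the same joint posterior distribution under both structures.

(ii) There is a prior for each structure, giving positive probability to every nonempty open set of parameters, such that the posterior means of $q_{h|e}$ agree for every complete sample.

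(iii) $\hat q_{\mathcal A}(\alpha)=\hat q_{\mathcal B}(\alpha)$ for all positive $\alpha$.

(iv) The two structures have the same signature.

(v) The two structures are connected by reversals and rewirings.

Condition (iv) can be checked in time polynomial in $n$, and $O(n^2)$ moves suffice in (v).

*Proof.* BDe priors have full support, so (i) implies (ii).

Assume (ii). Take a positive integer table $k$ and a sample with counts $mk$. The likelihood is the $m$th power of a continuous function on the closed parameter space, and this function has a unique maximizer, which is interior. As $m\to\infty$, the posterior concentrates there. The posterior mean of the bounded function $q_{h|e}$ therefore tends to $\hat q(k)$. Two rational functions that agree at all positive integer tables are identical, so (iii) holds.

Lemma 5 shows that (iii) implies (iv).

Assume (iv), and reduce both structures. The reductions have the same $U$, and all variables outside $U\cup E$ are isolated in both. Their functions $u$ therefore agree at every $S\not\subseteq E$. Apply Lemma 6. A variable whose family lies in $E$ is not requisite, so every step is a move. This gives (v), with the stated bound.

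Finally, (v) implies (i) by Lemma 3. ∎

We call such structures *query equivalent*. By (iv), the relation depends on $H$ and $E$, but not on their values or on the domain sizes. For $H=\mathcal V$ no rewiring is possible, and the relation is ordinary equivalence.

**Example 1.** The first engineer in Section 1 has

$$u=[ABL]+[AC]-[A]-[\emptyset].$$

No set with negative coefficient contains $L$. Reversing $L\to A$, reversing $L\to B$ and pruning leaves $B\leftarrow A\to C$, with signature $[AB]+[AC]-[A]$. By symmetry, the second engineer has the same signature. The third structure is already reduced, with signature $[ABL]+[ACL]-[AL]$.

Table 1 gives a complete classification for a smaller problem.

*Table 1: The 25 DAGs on $\{A,B,C\}$ form eleven equivalence classes, but only five classes for the query $q_{a|b}$.*

| Structures | Number | Signature |
|---|---|---|
| $A\to B\leftarrow C$ | 1 | $[ABC]+[A]+[C]-[AC]$ |
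| $B\to A\leftarrow C$ | 1 | $[ABC]+[C]-[BC]$ |
| All others with $A,B$ adjacent | 14 | $[AB]$ |
| $A\to C\to B$ and its equivalents | 3 | $[AC]+[BC]-[C]$ |
| All others with $A,B$ nonadjacent | 6 | $[A]$ |

## 4 Discussion of interventions, missing values and random samples

Suppose the arcs are causal, and let $I$ be disjoint from $H\cup E$. The interventional query $P_\Theta(h\mid \mathrm{do}(i),e)$ is computed by omitting the CPtables of $I$ and fixing $I=i$. Let $\mathcal A_I$ be $\mathcal A$ with all arcs into $I$ deleted.

**Corollary.** The query $P_\Theta(h\mid\mathrm{do}(i),e)$ has the same posterior under $\mathcal A$ and $\mathcal B$, for every common BDe prior and every complete observational sample, if and only if $\mathcal A_I$ and $\mathcal B_I$ have the same signature for hypothesis $H$ and evidence $I\cup E$. The same condition characterizes equality of the plug-in estimates.

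*Proof.* The interventional query in $\mathcal A$ and the query $q_{h|ie}$ in $\mathcal A_I$ are the same function of the tables outside $I$. Those tables have the same weights in both structures. Apply Theorem 1. ∎

Missing values can separate query equivalent structures, because other parts of a network help to impute them. We assume ignorable missingness, so that each case contributes the marginal probability of its observed values to the likelihood. Let $Z$ be the union of the sets at which the signature of $\mathcal A$ is nonzero. Write $\pi_\alpha$ for the distribution of $q_{h|e}$ under $\mathcal A$ with weights $\alpha$.

**Lemma 7.** The distribution $\pi_\alpha$ depends only on the margin of $\alpha$ on $Z$. For each $v\in Z$, there are weights $\alpha$ and cells $x,x'$ differing only at $v$ such that $\pi_{\alpha+\delta_x}\ne\pi_{\alpha+\delta_{x'}}$.

*Proof.* In a reduction of $\mathcal A$, suppose $v$ belongs to a requisite family. Let $w$ be the last requisite variable, in a topological order, whose family contains $v$. No variable has parent set $\mathrm{fa}(w)$, so $\sigma(\mathrm{fa}(w))=1$ and $v\in Z$. The first claim now follows from (2).

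Suppose the second claim fails for $v$. Changing the value of $v$ in any number of complete cases then leaves the posterior unchanged. By the limit used in Theorem 1, homogeneity and continuity, $\hat q_{\mathcal A}$ depends only on the margin on $\mathcal V\setminus\{v\}$.

Form $\mathcal A'$ by deleting all arcs at $v$. On tables where $v$ is independent of the other variables, $\hat p_{\mathcal A}=\hat p_{\mathcal A'}$. If $v\in H$, the estimate on these tables is proportional to the probability of $h_v$, a contradiction. If $v\notin H$, then $\hat q_{\mathcal A'}$ also depends only on the margin on $\mathcal V\setminus\{v\}$, so $\hat q_{\mathcal A}=\hat q_{\mathcal A'}$ everywhere. But $v$ stays isolated while $\mathcal A'$ is reduced, and so appears nowhere in its signature. This contradicts Theorem 1. ∎

**Theorem 2.** Fix $J\subseteq\mathcal V$. Let $K$ consist of $Z\cap J$ and all variables joined to it by a path within $J$ in the moral graph of $\mathcal A$. The following are equivalent.

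(i) The query has the same posterior under $\mathcal A$ and $\mathcal B$ for every common BDe prior and every sample whose missing values are ignorable and confined to $J$.

(ii) The structures are query equivalent, and $u_{\mathcal A}(S)=u_{\mathcal B}(S)$ for every $S$ that meets $K$.

*Proof.* Assume (ii). The posterior is a mixture, over completions of the sample, of complete-data posteriors. A completion with counts $k$ has weight proportional to its marginal likelihood,

$$\prod_S\left\{\prod_{x_S}\frac{\Gamma(\alpha(x_S)+k(x_S))}{\Gamma(\alpha(x_S))}\right\}^{u(S)}.$$

The factors with $S$ meeting $K$ are the same for both structures. If such a set has $u(S)\neq0$, it is complete in the moral graph of $\mathcal A$, so $S\cap J\subseteq K$. The other factors do not involve $K$. Hence the missing values in $K$ have the same distribution under both structures. By Theorem 1 and Lemma 7, the complete-data posteriors agree and depend on no other missing values. This proves (i).

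Assume (i). The structures are query equivalent, so they share $\pi_\alpha$. A single case with observed values $y$ gives the posterior

$$\sum_x\hat p(x\mid y)\,\pi_{\alpha+\delta_x}.\tag{4}$$

By Lemma 2, equality of these mixtures passes to binary networks. We may therefore take every domain to be $\{0,1\}$.

Let $v\in K$, and let $v_0,\ldots,v_r=v$ be a shortest moral path within $J$ from $Z\cap J$ to $v$. Call its vertex set $T$. Only $v_0$ belongs to $Z$. We show by induction on $r$ that $u_{\mathcal A}$ and $u_{\mathcal B}$ agree at all sets containing $v$.

Choose $\alpha,x,x'$ for $v_0$ as in Lemma 7, and put $y=x_{\mathcal V\setminus T}$. The components of (4) depend only on the value of $v_0$. The two resulting distributions are distinct for all weights near $\alpha$. Consequently

$$\hat p_{\mathcal A}(v_0=1\mid y)=\hat p_{\mathcal B}(v_0=1\mid y)\tag{5}$$

on an open set of weights, and hence identically.

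Suppose $r\ge1$. By induction and (1), the two plug-in distributions give $T\setminus\{v\}$ the same conditional distribution given $v$ and $y$. Let $g_j$ be their common probability of $v_0=1$ given $v=j$ and $y$. Then (5) becomes

$$\{\hat p_{\mathcal A}(v=1\mid y)-\hat p_{\mathcal B}(v=1\mid y)\}(g_1-g_0)=0.\tag{6}$$

No interior vertex of the path is a sink of $\mathcal A$, since its two neighbours on the path would then be adjacent in the moral graph. Every variable is thus an ancestor of $\{v_0,v\}\cup(\mathcal V\setminus T)$. By Lemma 1, some positive distribution factorizing over $\mathcal A$ makes $v_0$ and $v$ dependent given some value of $\mathcal V\setminus T$. After relabelling values, we may take that value to be $y$. Using this distribution as the weight vector gives $g_1\neq g_0$. The first rational function in (6) must therefore vanish identically.

For every $r\geq0$ we now have $\hat p_{\mathcal A}(x_T\mid y)=\hat p_{\mathcal B}(x_T\mid y)$. For a cell $x$ extending $y$, the product $\prod_S\alpha(x_S)^{u_{\mathcal A}(S)-u_{\mathcal B}(S)}$ is thus unchanged when $x_v$ is switched. Distinct marginal weights are nonproportional linear forms in $\alpha$. Unique factorization forces the exponent to be zero for each $S\ni v$. ∎

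If $\mathcal A$ is connected and any variable may be missing, then $K=\mathcal V$. Lemma 6, applied with the empty set in place of $E$, shows that condition (ii) is then ordinary equivalence. In this setting, Hooper's sufficient condition is also necessary.

**Example 2.** For the first two engineers, $Z=\{A,B,C\}$. If only the load can be missing, then $K$ is empty and their posteriors still agree. If $B$ can be missing, the term $[ABL]$ separates them.

Our last result shows that disagreement is not confined to unusual samples, even when both structures are correct.

**Theorem 3.** Fix a common BDe prior, and draw complete cases independently from any strictly positive distribution $p$. If the structures are not query equivalent, the probability that their posterior means for the query coincide tends to zero as the sample size grows.

*Proof.* Write the posterior weights as $m\beta$, where $\beta$ sums to one. Dirichlet moments are analytic in $(1/m,\beta)$ near $(0,p)$, and central moments of order $2j$ are $O(m^{-j})$. Expand the bounded function $q_{h|e}$ about the mean of $\Theta$. For each $j$, the difference of the posterior means is

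$$\sum_{k<j}m^{-k}d_k(\beta)+O(m^{-j}),$$

uniformly for $\beta$ near $p$. The $d_k$ are analytic, and $d_0=\hat q_{\mathcal A}-\hat q_{\mathcal B}$.

Let $r_k$ be the order of vanishing of $d_k$ at $p$ within the simplex. Theorem 1 gives $r_0<\infty$. Take $2j>r_0$ and put $r=\min_{k<j}(2k+r_k)$. The vector $\sqrt m(\beta-p)$ has a Gaussian limit that is nondegenerate on the sum-zero hyperplane. Hence $m^{r/2}$ times the difference converges in distribution to a polynomial in this Gaussian vector. The polynomial is the sum of the leading forms of those $d_k$ with $2k+r_k=r$. Their degrees are distinct, so it is not the zero polynomial. The limit has no atom at zero, and the claim follows. ∎

## 5 Appendix: Proof of Lemma 5 on signatures

By Lemma 2 we may assume that every domain is $\{0,1\}$, and that $h$ and $e$ consist of ones. Relabelling values shows that the two plug-in estimates agree for every value of $H$. In Steps 1 and 2, $h$ ranges over all these values. Primes refer to the second structure. Evaluating (2) at the plug-in parameters gives

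$$N_h=\rho N'_h\ \text{ for all }h,\qquad\text{where }\rho=\frac{\sum_hN_h}{\sum_hN'_h}.\tag{7}$$

Let $\Lambda$ be the polynomial ring $\mathbb R[\alpha]$ with all the linear forms $\alpha(x_S)$ inverted. It is a unique factorization domain containing every $N_h$ and $N'_h$. Its units are nonzero constants times products of integer powers of these forms.

**Step 1: $\rho$ is a unit.** First regard the $N_h$ as polynomials in the free parameters $\theta_{v=1|f}$. Each is nonzero and has total degree at most one in the parameters of any single table. Suppose they have a nonconstant common factor. It involves the table of some $v\in R$, and the cofactors cannot involve that table. Thus no $q_{h|e}$ depends on the table of $v$. By relabelling, this holds for every value of $E$.

Add a new root $v^*$ whose only child is $v$. The preceding conclusion says that $H$ and $v^*$ are always conditionally independent given $E$. But in the moral graph of the relevant ancestors, $v^*$ is adjacent to a member of $\mathrm{fa}(v)\cap U$. By the definition of $U$, that member is joined to $H$ by a path avoiding $E$. This contradicts Lemma 1. So the $N_h$ have no common prime factor in $\mathbb R[\theta]$.

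We next transfer this fact to $\Lambda$. Take a topological order $v_1,\ldots,v_n$, and let $\mathcal L_i$ be the span of the marginal weights on $\{v_1,\ldots,v_i\}$. The forms $\alpha(v_i=1,f)$, with $f$ ranging over parent values, are linearly independent modulo $\mathcal L_{i-1}$. Indeed, a combination of the corresponding indicators vanishes when $v_i=0$, so it can be free of $v_i$ only if it is zero.

Start with the total weight, which spans $\mathcal L_0$. At stage $i$, extend the basis by these forms and by enough further forms to span $\mathcal L_i$. Let $\xi$ list the total weight and all the further forms. We have

$$\alpha(v_i=1,f)=\hat\theta_{v_i=1|f}\,\alpha(f),\qquad\alpha(f)\in\mathcal L_{i-1},$$

where $\hat\theta$ denotes the plug-in parameters. Induction on $i$ gives

$$\mathbb R[\alpha]\subseteq\mathbb R[\hat\theta,\xi]\subseteq\Lambda.$$

The list $(\hat\theta,\xi)$ has $2^n$ members and generates a field of transcendence degree $2^n$. Its members are therefore algebraically independent, and $\Lambda$ is a localization of the polynomial ring they generate. Adjoining indeterminates and localizing cannot create a common prime factor. So the $N_h$ have none in $\Lambda$, and the same argument applies to the $N'_h$.

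Write $\rho$ in lowest terms over $\Lambda$. By (7), its numerator divides every $N_h$ and its denominator divides every $N_h'$. Both are units.

**Step 2: $\rho$ involves only evidence margins.** Call the set of cells agreeing with some $x_S$ a cylinder. By Step 1,

$$\rho=c\prod_Q\alpha(Q)^{\mu(Q)},$$

where $Q$ ranges over cylinders, $c\ne0$, and the exponents are integers.

Let $Q$ be a cylinder that does not contain the event $\{E=e\}$. Give weight $t$ to each cell of $Q$ and weight one to every other cell, and let $t\downarrow0$. Some cell $x\notin Q$ has $x_E=e$. Every cylinder containing $x$ has weight at least one, so the term of $\sum_hN_h$ indexed by $x_U$ stays bounded away from zero. All terms lie in $[0,1]$. The same holds for $\sum_hN'_h$, so $\rho$ stays bounded away from zero and infinity.

A cylinder contained in $Q$ has weight proportional to $t$, while every other cylinder's weight has a positive limit. Therefore

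$$\sum_{Q'\subseteq Q}\mu(Q')=0.$$

Subcylinders of $Q$ also fail to contain $\{E=e\}$, so induction on the size of $Q$ gives $\mu(Q)=0$. Only the cylinders $\{T=e_T\}$ with $T\subseteq E$ can occur in $\rho$.

**Step 3: recovering the signature.** Let $\eta_T$ be the total weight of the cells that equal one throughout $T$. The $\eta_T$, for $T\subseteq\mathcal V$, are linear coordinates for $\alpha$. If $x^F$ is the cell whose set of zeros is $F$, then inclusion-exclusion gives

$$\alpha(x^F_S)=\sum_{S\setminus F\subseteq T\subseteq S}(-1)^{|T\cap F|}\eta_T.\tag{8}$$

Take $h$ to be all ones. Up to a product of powers of the $\eta_T$ with $T\subseteq E$, the function $N_h$ equals

$$M=\sum_{F\subseteq U\setminus H}\ \prod_S\alpha(x^F_S)^{\sigma(S)}.$$

By (7) and Step 2, there are integers $\kappa(T)$ such that

$$M=c\,M'\prod_{T\subseteq E}\eta_T^{\kappa(T)}.\tag{9}$$

This is an identity of rational functions, so we may evaluate it at weights that are not positive.

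Put $\nu=\max(-\sigma,0)$ and $\nu'=\max(-\sigma',0)$. Let $g$ be any positive injective function on subsets of $\mathcal V$ that increases with inclusion. Choose distinct numbers $\varepsilon_S\in(0,1)$, and for large $\lambda$ define

$$\omega(S)=\begin{cases}\lambda g(S)&\text{if }\nu(S)>0,\\ \varepsilon_S&\text{otherwise.}\end{cases}$$

Substitute $\eta_T=t^{\omega(T)}$ and let $t\downarrow0$. Say that a function has order $b$ if it is asymptotic to a nonzero multiple of $t^b$. The values of $\omega$ are distinct, so (8) has order

$$\omega_F(S)=\min\{\omega(T):S\setminus F\subseteq T\subseteq S\},$$

which lies between zero and $\omega(S)$.

The order of the term of $M$ indexed by $F$ exceeds that of the term indexed by $\emptyset$ by

$$\sum_S\sigma(S)\{\omega_F(S)-\omega(S)\}.$$

The sets with $\sigma(S)>0$ contribute at least $-n$ in total. Each set with $\sigma(S)<0$ contributes a nonnegative amount. If $F\ne\emptyset$, one of these negative sets meets $F$, because the structure is reduced. Its contribution is at least $\omega(S)-\omega(S\setminus F)$, which tends to infinity with $\lambda$. Thus, for all large $\lambda$ and uniformly in the $\varepsilon_S$, the term indexed by $\emptyset$ dominates, and

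$$M\ \text{ has order }\ \sum_S\sigma(S)\,\omega(S).\tag{10}$$

Under the same substitution, every term of $M'$ has order at least $-\sum_S\nu'(S)\omega(S)$. The product in (9) has order bounded independently of $\lambda$, since $\nu$ vanishes on subsets of $E$. Compare orders in (9), divide by $\lambda$, and let $\lambda\to\infty$. This gives

$$\sum_S\nu(S)g(S)\ \le\sum_{S:\,\nu(S)>0}\nu'(S)g(S)\ \le\ \sum_S\nu'(S)g(S).$$

Interchanging the structures gives the opposite inequality between the outer sums. The admissible functions $g$ form a nonempty open set, so $\nu=\nu'$.

The same $\omega$ therefore serves for both structures, and (10) also holds for $M'$ and $\sigma'$. Now (9) yields

$$\sum_S\{\sigma(S)-\sigma'(S)\}\,\omega(S)=\sum_{T\subseteq E}\kappa(T)\,\omega(T).$$

The signatures agree wherever $\nu>0$, and both vanish on subsets of $E$. For any other set $S$, varying $\varepsilon_S$ in the last identity gives $\sigma(S)=\sigma'(S)$. ∎

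## References

Acid, S., de Campos, L. M. and Castellano, J. G. (2005). "Learning Bayesian network classifiers: searching in a space of partially directed acyclic graphs." *Machine Learning* 59: 213–235.

Chickering, D. M. (1995). "A transformational characterization of equivalent Bayesian network structures." In *Proceedings of the Eleventh Conference on Uncertainty in Artificial Intelligence*, 87–98.

Deng, Y., Sun, Y., Li, Z. and Liu, H. (2026). "Estimate collapsibility of causal effects in completed partial DAGs via strong d-convex hulls." arXiv:2606.08941.

Freni, F., Henckel, L. and Weichwald, S. (2026). "Verifying formulas for interventional distributions." arXiv:2607.13883.

Geiger, D., Verma, T. and Pearl, J. (1990). "Identifying independence in Bayesian networks." *Networks* 20: 507–534.

Guo, F. R., Perković, E. and Rotnitzky, A. (2023). "Variable elimination, graph reduction and the efficient g-formula." *Biometrika* 110: 739–761.

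Heckerman, D., Geiger, D. and Chickering, D. M. (1995). "Learning Bayesian networks: the combination of knowledge and statistical data." *Machine Learning* 20: 197–243.

Hooper, P. M. (2008). "Exact distribution theory for belief net responses." *Bayesian Analysis* 3: 615–624.

Kim, S.-H. and Kim, S.-H. (2006). "A note on collapsibility in DAG models of contingency tables." *Scandinavian Journal of Statistics* 33: 575–590.

Kočka, T., Bouckaert, R. R. and Studený, M. (2001). "On characterizing inclusion of Bayesian networks." In *Proceedings of the Seventeenth Conference on Uncertainty in Artificial Intelligence*, 261–268.

Lauritzen, S. L., Dawid, A. P., Larsen, B. N. and Leimer, H.-G. (1990). "Independence properties of directed Markov fields." *Networks* 20: 491–505.

Meek, C. (1995). "Strong completeness and faithfulness in Bayesian networks." In *Proceedings of the Eleventh Conference on Uncertainty in Artificial Intelligence*, 411–418.

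Shachter, R. D. (1998). "Bayes-ball: the rational pastime." In *Proceedings of the Fourteenth Conference on Uncertainty in Artificial Intelligence*, 480–487.

Studený, M. (2005). *Probabilistic Conditional Independence Structures*. London: Springer.

Verma, T. and Pearl, J. (1990). "Equivalence and synthesis of causal models." In *Proceedings of the Sixth Conference on Uncertainty in Artificial Intelligence*, 220–227.

Xie, X. and Geng, Z. (2009). "Collapsibility for directed acyclic graphs." *Scandinavian Journal of Statistics* 36: 185–203.
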